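\documentclass[12pt]{article}

\usepackage[T1]{fontenc}
\usepackage{mathtools,amssymb,amsthm,booktabs,pifont}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\cmark}{\ding{51}}
\newcommand{\xmark}{\ding{55}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathrm{N}}
\newcommand{\im}{\mathrm{i}}
\newcommand{\Dc}{D_{\mathrm{cov}}}
\newcommand{\Dm}{D_{\mathrm{mean}}}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Supp}{Supp}
\def\ndot{n_{\scriptscriptstyle\bullet}}

\title{A Quadratic Kullback--Leibler Barrier for Gaussian Fits of Sparse Linear Mixed Models on Worst-Case Designs}
\author{Claude}
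\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In a Gaussian linear model with $s$ of $p$ predictors active, best subset selection has Kullback--Leibler loss $O(s\log p)$ on every design. We show that this rate is unattainable in sparse linear mixed models (LMMs) by any method that reports a Gaussian distribution, sparse or not. Let $\kappa\geq16$ bound the largest eigenvalue of the response covariance relative to the known noise variance. On worst-case designs, the minimax rate for the covariance part of the loss is $s\log p\cdot\min(\sqrt{\kappa},s\log p)$, up to the logarithm of the minimum. This holds when the numbers of clusters and predictors exceed $5(s\log p)^5$, the bound on the random effect variances is large enough, and the number of clusters and the parameter bounds are polynomial in $p$. For clusters of bounded size, the whole loss has the same rate up to a further factor $\log p$. For large clusters, the further factor is at most $s\log p$. The upper bound is achieved by a dense LMM fit, for which we have no efficient algorithm. It rests on a dimension-free entropy inequality for Gaussian mixtures, which we derive from Yau's solution of the complex Monge--Amp\`ere equation.
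\end{abstract}

\section{Introduction}
\label{sec:introduction}

Linear mixed models (LMMs) describe clustered data by allowing regression coefficients to vary from one cluster to the next \citep{Laird1982}. A fitted LMM therefore specifies both the mean of the response and its variability. The Kullback--Leibler (KL) divergence from the true distribution to the fitted one assesses the two together.

For clusters $i=1,\dots,m$ with responses $y_i\in\R^{n_i}$ and predictors $X_i\in\R^{n_i\times p}$, we study the model
\begin{equation}
\label{eq:lmm}
y_i=X_i(\beta+u_i)+\varepsilon_i,\qquad u_i\sim\N(0,\sigma^2\diag(\gamma)),\qquad\varepsilon_i\sim\N(0,\sigma^2I),
\end{equation}
where all $u_i$ and $\varepsilon_i$ are independent. At most $s$ predictors are active, and a random effect is permitted only alongside a fixed effect. \citet{Thompson2025} introduced a subset selection estimator for this model and bounded its KL divergence in their Theorem~2. Their bound contains the familiar term $s\log(p/s)$. It also contains Lipschitz constants, and once these are substituted it is at least $\ndot s^2(1+s\bar\gamma)^2(\bar\beta+\bar\gamma)$. Here $\ndot$ is the total sample size, and $\bar\beta$ and $\bar\gamma$ bound the entries of $\beta$ and $\gamma$. We ask how far that guarantee can be improved if the estimator may be replaced by any other fitted LMM.

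Earlier work suggests that the answer is $s\log p$. This is the minimax rate without random effects \citep{Raskutti2011}. \citet{Schelldorfer2011} obtained it, up to logarithms, for LMMs with a few bounded covariance parameters and prespecified random effects. Other results on high-dimensional LMMs concern parameter estimation \citep{Li2022} or support recovery \citep{Chen2026} under conditions on the design. For independent heteroscedastic observations, \citet{Gendre2008} bounded the KL risk using two replicates and a known bound on the variance ratio. Table~\ref{tab:guarantees} compares the guarantees closest to ours.

\begin{table}[ht]
\centering
\small
\setlength{\tabcolsep}{4pt}
\begin{tabular}{lcccl}
\toprule
& \shortstack{Unknown set of\\random effects} & \shortstack{Any\\design} & \shortstack{Lower\\bound} & KL divergence\\
\midrule
\citet{Raskutti2011} & \xmark & \cmark & \cmark & $s\log(p/s)$\\
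\citet{Schelldorfer2011} & \xmark & \xmark & \xmark & $s\log p$\\
\citet{Thompson2025} & \cmark & \cmark & \xmark & polynomial in $\ndot,\bar\beta,\bar\gamma$\\
This paper & \cmark & \cmark & \cmark & $s\log p\cdot\min(\sqrt\kappa,s\log p)$\\
\bottomrule
\end{tabular}
\caption{Guarantees on the KL divergence, summed over clusters. Any design refers to the upper bound. Rows two and four omit logarithmic factors. Row four assumes bounded cluster sizes and the conditions of Corollary~\ref{cor:rate}.}
\label{tab:guarantees}
\end{table}

A second line of work asks what is lost by requiring a predictive distribution to be Gaussian. Bayes mixtures have KL risk bounded by the metric entropy of the model \citep{Yang1999}. For sparse means with known variance, \citet{Mukherjee2012,Mukherjee2015} showed that Gaussian predictive distributions are suboptimal, but by only a constant factor when past and future data have the same variance.

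With random effects, the loss is polynomial. Let $\kappa$ bound the largest eigenvalue of the response covariance in units of $\sigma^2$. We construct designs on which every Gaussian fit exceeds the rate $s\log p$ by a factor of nearly $\min(\sqrt\kappa,s\log p)$. For large $\kappa$, the divergence is thus quadratic in $s$. We then prove that, on every design, some LMM fit estimates the covariance with essentially no greater loss, provided the parameter bounds are polynomial in $p$. In particular, the cost of ill conditioning stops growing at about $\kappa=(s\log p)^2$. Including the error in the mean costs a logarithmic factor for clusters of bounded size. For large clusters, our bounds on the whole divergence do not match.

The upper bound is the harder half. The usual comparison of KL divergence with a Hellinger-type distance costs a factor that is nearly linear in $\kappa$. We instead prove that, from one observation of any finite Gaussian mixture, the covariance of the generating component can be estimated under a square-root loss with Bayes risk at most the mutual information.

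Section~\ref{sec:lower} gives the lower bound. Section~\ref{sec:entropy} states the entropy inequality. Section~\ref{sec:upper} derives the upper bound and the minimax rate. Section~\ref{sec:concluding} lists the questions left open.

\section{Lower Bound}
\label{sec:lower}

\subsection{Setup}

We use the setting of \citet[Section~4]{Thompson2025}. The stacked matrix $X$ is deterministic, its columns $x_1,\dots,x_p$ have unit $\ell_2$ norm, and $\sigma^2$ is known. Under \eqref{eq:lmm}, the stacked response has distribution $\N(X\beta,\sigma^2V(\gamma))$, where $V(\gamma)$ is block diagonal with blocks
\begin{equation*}
V_i(\gamma)=I+X_i\diag(\gamma)X_i^\top.
\end{equation*}
For $\bar\beta,\bar\gamma>0$ and $1\leq s\leq p$, the parameter set is
\begin{equation*}
\mathcal C(s)=\left\{(\beta,\gamma)\in\R^p\times\R_+^p:\|\beta\|_0\leq s,\ \|\beta\|_\infty\leq\bar\beta,\ \|\gamma\|_\infty\leq\bar\gamma,\ \Supp(\gamma)\subseteq\Supp(\beta)\right\}.
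\end{equation*}
Let $\mathcal C(s,\kappa)$ be the subset on which $\|V(\gamma)\|_2\leq\kappa$. It equals $\mathcal C(s)$ when $\kappa\geq1+s\bar\gamma$.

A \emph{Gaussian fit} is any distribution $\N(\hat\mu,\sigma^2\hat V)$ with $\hat V\succ0$ that is computed from the data, possibly with randomization. It is an \emph{LMM fit} if $\hat\mu=X\hat\beta$ and $\hat V=V(\hat\gamma)$ for some $(\hat\beta,\hat\gamma)\in\mathcal C(p)$. An LMM fit thus obeys the box and hierarchy constraints but need not be sparse. Put $\psi(r)=r-1-\log r$, let $\lambda_j(\cdot)$ denote eigenvalues, and define
\begin{equation*}
D(V,W)=\KL\left[\N(0,V)\parallel\N(0,W)\right]=\frac12\sum_j\psi\{\lambda_j(W^{-1}V)\}.
\end{equation*}
The divergence from the truth to a Gaussian fit is $\KL=\Dc+\Dm$, where
\begin{equation*}
\Dc=D(V(\gamma),\hat V),\qquad\Dm=\frac{1}{2\sigma^2}(X\beta-\hat\mu)^\top\hat V^{-1}(X\beta-\hat\mu).
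\end{equation*}
Both terms are nonnegative. Unless stated otherwise, $\lesssim$ hides a universal constant.

\subsection{Result}

\begin{theorem}
\label{thm:lower}
Let $\kappa\geq16$, $S=s\log(p/s)$, $\zeta=S/\sqrt{\kappa\log\kappa}$, and $c=1/500$. Suppose that all clusters have the same size $n\geq1$ and that
\begin{equation}
\label{eq:conditions}
p\geq5s\kappa^2,\qquad m\geq2\kappa^2S,\qquad\bar\gamma\geq\kappa m/s.
\end{equation}
Then there is a design $X$ on which every Gaussian fit satisfies
\begin{equation*}
\sup_{(\beta,\gamma)\in\mathcal C(s,\kappa)}\Pr\left[\Dc\geq c\,\kappa\max(1,\zeta)\right]\geq c\min(1,\zeta).
\end{equation*}
The entries of $X$ are at most $2\sqrt{s/\ndot}$ in absolute value, and $|x_k^\top x_l|\leq6\sqrt{s\log(p)/m}$ for all $k\neq l$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

The theorem has two regimes. If $\zeta\geq1$, then with constant probability
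\begin{equation*}
\KL\geq cS\sqrt{\kappa/\log\kappa}.
\end{equation*}
For the other regime, fix $\delta\leq c$ and let $\kappa$ solve $\kappa\log\kappa=(cS/\delta)^2$. If this $\kappa$ meets the hypotheses, then with probability at least $\delta$ in the worst case,
\begin{equation}
\label{eq:quadratic}
\KL\geq\Dc\geq\frac{c^3S^2}{\delta^2\log\kappa}\gtrsim\frac{s^2\log(p/s)}{\delta^2}.
\end{equation}
Since the parameter sets are nested, \eqref{eq:quadratic} also holds over $\mathcal C(s)$. Both conclusions persist as $m$ grows, provided $\bar\gamma\geq\kappa m/s$, even though the design then approaches orthonormality. The factor $m$ in that condition comes from normalizing the columns.

In the construction, the active set gives variance $\kappa$ to about $S/\log\kappa$ clusters whose identities are unknown. Each of them resembles noise with probability about $\sqrt{\log(\kappa)/\kappa}$, because its random effect happens to be small. A Gaussian fit must then either understate that cluster's variance or inflate the variances of many clusters that resemble it. Both choices cost a multiple of $\kappa$. The fixed effects are taken to be small, so that they do not reveal the active set.

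\section{Entropy Inequality}
\label{sec:entropy}

\subsection{Setup}

A cost of $\kappa$ incurred with probability about $\kappa^{-1/2}$ suggests measuring error on the scale of standard deviations. For positive definite $d\times d$ matrices, define
\begin{equation}
\label{eq:delta}
\Delta(V,W)=\sum_{j=1}^d\psi\left\{\sqrt{\lambda_j(W^{-1}V)}\right\}=\|CA\|_*-d-\log|\det(CA)|,
\end{equation}
where $AA^\top=V$, $C^\top C=W^{-1}$, and $\|\cdot\|_*$ is the sum of the singular values. Like $D$, this loss is unchanged by an invertible linear transformation of the data.

\subsection{Result}

\begin{theorem}
\label{thm:entropy}
Let $\theta$ be a random variable with finitely many values, and let $y\mid\theta\sim\N(\mu_\theta,V_\theta)$ on $\R^d$, with arbitrary means $\mu_\theta$ and covariances $V_\theta\succ0$. Then
\begin{equation*}
\E\left[\inf_{W\succ0}\E\{\Delta(V_\theta,W)\mid y\}\right]\leq I(\theta;y),
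\end{equation*}
where $I(\theta;y)$ is the mutual information.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:entropy}.
\end{proof}

The inequality involves neither the dimension nor a condition number, and the covariances need not commute. Its proof attaches a norm to each point of $\R^d$. The dual unit balls have large volume wherever the density of $y$ is large, yet every ellipse has length at most $2\pi$ in these norms. This construction is an analogue of the visibility lemma that \citet{Guth2010} used for the multilinear Kakeya inequality. We need the volume constant to be correct up to a factor $e^{o(d)}$, since a loss exponential in $d$ would put the sample size back into the risk bound.

We obtain that constant by concentrating a Monge--Amp\`ere measure near $\R^d\subset\mathbb C^d$. Concentrating mass through the theorem of \citet{Yau1978} is an idea of \citet{Demailly1993}. \citet{Bedford1986} and \citet{Baran1995} related such measures on real sets to volumes of convex bodies. Recently, X.~Hu used a complex Monge--Amp\`ere measure and comparison along lines to recover the sharp joints bound in characteristic zero.\footnote{We know this work through its description in \emph{Endpoint Curved Kakeya--Brascamp--Lieb Inequalities and Low Regularity}, arXiv:2612.20799, where it is reference 18. That paper also discusses other uses of Monge--Amp\`ere equations in harmonic analysis.} To our knowledge, Theorem~\ref{thm:entropy} and its statistical consequences are new.

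\section{Statistical Guarantee}
\label{sec:upper}

\subsection{Result}

Define
\begin{equation*}
B=3+s\bar\beta/\sigma+s\bar\gamma,\qquad\Lambda=s\log(pB),\qquad\rho=\min\left\{\Lambda,\ \max_in_i+\log(mB)\right\}.
\end{equation*}

\begin{theorem}
\label{thm:upper}
For every design with unit-norm columns and every $\kappa\geq1$, there is a randomized LMM fit such that, for all $(\beta,\gamma)\in\mathcal C(s,\kappa)$,
\begin{equation*}
\left(\E\sqrt{\Dc}\right)^2\lesssim\Lambda\min(\sqrt\kappa,\Lambda),\qquad\left(\E\sqrt{\KL}\right)^2\lesssim\rho\,\Lambda\min(\sqrt\kappa,\Lambda).
\end{equation*}
The fit may depend on $X$, $s$, $\kappa$, $\sigma$, $\bar\beta$, and $\bar\gamma$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:upper}.
\end{proof}

Take $\kappa=1+s\bar\gamma$. For every parameter in $\mathcal C(s)$, Markov's inequality gives
\begin{equation*}
\Dc\lesssim\Lambda^2/\delta^2\qquad\text{and}\qquad\KL\lesssim\rho\Lambda^2/\delta^2
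\end{equation*}
with probability at least $1-\delta$. Since $\rho\leq\Lambda$, these bounds do not grow with the sample size, and they depend on $\bar\beta$ and $\bar\gamma$ only through logarithms. Their dependence on $\delta$ is worse than in \citet{Thompson2025}, but \eqref{eq:quadratic} shows that the exponent of $1/\delta$ cannot be lowered.

For a given prior, the fit uses a weighted posterior mean of $\gamma$ and a posterior draw of $\beta$. The subset-constrained maximum likelihood estimator cannot take its place. To see this, let $m=n_1=p=s=1$, $\gamma=\bar\gamma$, and $\bar\beta=\sigma\sqrt{1+\bar\gamma}$, with $\beta$ small. With probability above $1/2$ we have $|y|\leq\bar\beta$. That estimator then interpolates $y$ and sets $\hat\gamma=0$, so $\Dc=\psi(1+\bar\gamma)/2$ grows linearly in $\bar\gamma$.

The extra factor $\min(\sqrt\kappa,\Lambda)$ is due to reporting a single Gaussian. A standard Bayes mixture of LMMs has expected divergence $O(\Lambda)$, as we recall at the end of Appendix~\ref{app:upper}.

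\subsection{Minimax Rate}

Consider designs with $m$ clusters of size $n$, and put
\begin{equation*}
\mathcal R_{\mathrm{cov}}=\sup_X\ \inf_{\text{fit}}\ \sup_{(\beta,\gamma)\in\mathcal C(s,\kappa)}\left(\E\sqrt{\Dc}\right)^2.
\end{equation*}
Define $\mathcal R$ in the same way with $\KL$ in place of $\Dc$. The next result holds whether the infimum is over LMM fits or over all Gaussian fits.

\begin{corollary}
\label{cor:rate}
Suppose $\kappa\geq16$, $p\geq3$, $\min(m,p)\geq5(s\log p)^5$, $\bar\gamma\geq\kappa m/s$, and $\max(m,\bar\beta/\sigma,\bar\gamma)\leq p^a$. Let $r=\min(\sqrt\kappa,s\log p)$. With constants depending only on $a$,
\begin{equation*}
\frac{r}{\log r}\,s\log p\lesssim\mathcal R_{\mathrm{cov}}\lesssim r\,s\log p,\qquad\mathcal R_{\mathrm{cov}}\leq\mathcal R\lesssim\min(s\log p,\ n+\log p)\,r\,s\log p.
\end{equation*}
\end{corollary}
\begin{proof}
The upper bounds follow from Theorem~\ref{thm:upper}. The hypotheses force $\log p>10$ and $S\geq0.8\,s\log p$. Hence the solution of $\kappa_*\log\kappa_*=S^2$ lies in $[16,S^2]$. Theorem~\ref{thm:lower} applies with $\kappa'=\min(\kappa,\kappa_*)$ and gives $\mathcal R_{\mathrm{cov}}\gtrsim S\sqrt{\kappa'/\log\kappa'}$. If $\kappa\leq\kappa_*$, then $r=\sqrt{\kappa'}$. Otherwise, this bound equals $S^2/\log\kappa_*$ and $\sqrt{\kappa_*}\leq r\lesssim S$. The lower bound follows in both cases.
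\end{proof}

\section{Concluding Remarks}
\label{sec:concluding}

The KL guarantee for sparse LMMs can be made free of the sample size and polylogarithmic in the parameter bounds, but no Gaussian fit brings it down to $s\log p$ on all designs. Under the conditions of Corollary~\ref{cor:rate}, the covariance part of the optimal rate is determined up to a factor of at most $\log(s\log p)$. We have not removed that factor. We also do not know whether the factor $\rho$ is necessary, so for large clusters and large $\kappa$ the exponent of $s\log p$ in the whole divergence is only known to lie between two and three. Finally, our fit averages over all supports, and it remains open whether a scalable method can offer a similar guarantee on useful classes of designs.

\appendix

\section{Proof of Theorem~\ref{thm:lower}}
\label{app:lower}

By rescaling, we take $\sigma=1$ in all appendices. Set
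\begin{equation*}
L=\lceil4\kappa^2\rceil,\qquad t=\sqrt{\log L},\qquad q=\left\lfloor\frac{\log(p/s)}{\log L}\right\rfloor,\qquad J=sq.
\end{equation*}
From $\kappa\geq16$ we get $L\leq5\kappa^2$ and $5\leq t^2\leq3\log\kappa\leq\kappa$. Then \eqref{eq:conditions} gives $q\geq1$, $sL^q\leq p$, $J\geq S/(2t^2)$, and $JL\leq\kappa^2S\leq m/2$.

\paragraph{Design}

Arrange $JL$ of the clusters in $J$ blocks of $L$ clusters, and split the blocks into $s$ groups of $q$ blocks. Give each group its own set of $m_0=\lfloor(m-JL)/s\rfloor$ further clusters, called its background. Then $m_0\geq m/(4s)$ and $m_0\geq q$. Let $e=n^{-1/2}(1,\dots,1)^\top\in\R^n$ and $\alpha=(m_0+q)^{-1/2}$.

For each group, and each way of choosing one cluster from every block in that group, create a column. It equals $\alpha e$ on the $q$ chosen clusters, $\pm\alpha e$ on each background cluster of the group, and zero elsewhere. This gives $sL^q$ columns. Repeat some of the choices to reach $p$ columns. Every column has unit norm, and its entries are at most $\alpha/\sqrt n\leq2\sqrt{s/\ndot}$ in absolute value.

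Draw all background signs independently and uniformly. By Hoeffding's inequality and a union bound, there is a realization in which the sign vectors of any two columns in one group have inner product at most $2\sqrt{m_0\log p}$ in absolute value. Fix this realization. Columns in different groups are orthogonal. Since $q\leq\min(m_0,\log p)$, distinct columns in one group satisfy
\begin{equation*}
|x_k^\top x_l|\leq\frac{q+2\sqrt{m_0\log p}}{m_0}\leq3\sqrt{\frac{\log p}{m_0}}\leq6\sqrt{\frac{s\log p}{m}}.
\end{equation*}

\paragraph{Prior}

Choose a cluster $l_j\in\{1,\dots,L\}$ in each block $j$, independently and uniformly. These choices specify one of the first $sL^q$ columns in each group. Give these $s$ columns the variance $\gamma_k=(\kappa-1)/\alpha^2\leq\kappa m/s$, and set the other variances to zero. Then $V_i(\gamma)=I+(\kappa-1)ee^\top$ on the chosen clusters and on all background clusters, and $V_i(\gamma)=I$ elsewhere. In particular, $\|V(\gamma)\|_2=\kappa$.

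For now, let $\beta=0$. Write $\xi_{jl}=e^\top y_i$, where $i$ is the $l$th cluster of block $j$. Given the choices, the $\xi_{jl}$ are independent centered Gaussians with variances $v_{jl}=\kappa$ if $l=l_j$ and $v_{jl}=1$ otherwise. The remaining components of the data are independent of both the $\xi_{jl}$ and the choices.

\paragraph{Reduction to Lists}

Write $\xi=U^\top y$. Given a Gaussian fit, let $\omega_{jl}$ be the diagonal entries of $(U^\top\hat VU)^{-1}$. The data processing inequality and Hadamard's determinant inequality give
\begin{equation}
\label{eq:hadamard}
\Dc\geq D(U^\top V(\gamma)U,U^\top\hat VU)\geq\frac12\sum_{j,l}\psi(v_{jl}\omega_{jl}).
\end{equation}
Let $\mathcal L_j=\{l:\omega_{jl}\leq1/2\}$ if this set has at most $\kappa$ elements, and let $\mathcal L_j$ be empty otherwise. If $l_j\notin\mathcal L_j$, there are two possibilities. In the first, $\omega_{jl_j}>1/2$, and so $\psi(\kappa\omega_{jl_j})\geq\kappa/4-1\geq\kappa/8$. In the second, at least $\kappa-1$ indices $l\neq l_j$ have $\psi(\omega_{jl})\geq\psi(1/2)>1/6$. In both cases, block $j$ contributes at least $\kappa/16$ to the right-hand side of \eqref{eq:hadamard}.

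\paragraph{Number of Missed Clusters}

The events $E_j=\{|\xi_{jl_j}|\leq t\}$ are independent. Because $t\leq\sqrt\kappa$, their common probability satisfies $\eta\geq t/(2\sqrt\kappa)$. Let $Q_j$ be the joint law obtained by changing the variance of $\xi_{jl_j}$ to one. Under $Q_j$, the index $l_j$ is independent of the data and of any randomization, so $Q_j(l_j\in\mathcal L_j)\leq\kappa/L$. On $E_j$, the density of the original law relative to $Q_j$ is at most $\kappa^{-1/2}\exp(t^2/2)=\sqrt{L/\kappa}$. Therefore
\begin{equation*}
\Pr[E_j\cap\{l_j\in\mathcal L_j\}]\leq\sqrt{\frac\kappa L}\leq\frac1{2\sqrt\kappa}\leq\frac\eta2.
\end{equation*}
Let $M$ count the blocks for which $E_j$ occurs and $l_j\notin\mathcal L_j$. Put $\nu=J\eta$, so that $\nu\geq S/(4t\sqrt\kappa)\geq\zeta/7$. We have $\E M\geq\nu/2$. Also $\E M^2\leq\nu+\nu^2$, since $M\leq\sum_j1_{E_j}$. The Cauchy--Schwarz inequality yields
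\begin{equation*}
\Pr[M>\nu/4]\geq\frac{(\nu/4)^2}{\nu+\nu^2}\geq\frac{\min(1,\zeta)}{224}.
\end{equation*}
On this event $M\geq\max(1,\nu/4)$, and hence $\Dc\geq\kappa M/16\geq\kappa\max(1,\zeta)/448$.

Some $\gamma$ in the support of the prior therefore incurs this loss with probability at least $\min(1,\zeta)/224$. To meet the hierarchy constraint, set $\beta_k=\epsilon$ on $\Supp(\gamma)$. The loss $\Dc$ is a function of $\gamma$ and the fit alone, and the law of $y$ converges in total variation as $\epsilon\downarrow0$. A sufficiently small $\epsilon>0$ completes the proof.

\section{Proof of Theorem~\ref{thm:entropy}}
\label{app:entropy}

\subsection{Preliminary Lemmas}

The first lemma constructs a convex body at each point of $\R^d$. The second converts a convex body into a covariance estimate. Throughout, $|\cdot|$ is the Euclidean norm and $h_K(w)=\max_{u\in K}u^\top w$ is the support function of $K$.

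For $z=x+\im v\in\mathbb C^d$ and a smooth real function $\phi$, write $H\phi=4(\partial^2\phi/\partial z_j\partial\bar z_k)_{jk}$. This Hermitian matrix has real part $\nabla_x^2\phi+\nabla_v^2\phi$. For $\phi_0(z)=\frac12\log(1+|z|^2)$, we have
\begin{equation*}
\det H\phi_0=\frac{2^d}{(1+|z|^2)^{d+1}},\qquad\int_{\mathbb C^d}\det H\phi_0=a_d:=\frac{(2\pi)^d}{d!}.
\end{equation*}
We use the following case of the theorem of \citet{Yau1978}, written in an affine chart of complex projective space $\mathbb{CP}^d$.
\begin{quote}
Let $G$ be a smooth positive function on $\mathbb{CP}^d$ with $\int_{\mathbb C^d}G\det H\phi_0=a_d$. Then there is a smooth $\phi$ on $\mathbb C^d$ such that $\phi-\phi_0$ is bounded, $H\phi\succ0$, and $\det H\phi=G\det H\phi_0$.
\end{quote}

\begin{lemma}
\label{lem:field}
Let $f$ be a finite mixture of nondegenerate Gaussian densities on $\R^d$. There are origin-symmetric convex bodies $K_x$, $x\in\R^d$, with $h_{K_x}(w)$ jointly Borel in $(x,w)$, such that
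\begin{equation}
\label{eq:volume}
\vol(K_x)\geq\tfrac12a_df(x)
\end{equation}
for every $x$, and
\begin{equation}
\label{eq:length}
\frac1{2\pi}\int_0^{2\pi}h_{K_{c(t)}}(c'(t))\,dt\leq1
\end{equation}
for every curve $c(t)=\mu+u_1\cos t+u_2\sin t$ with $\mu,u_1,u_2\in\R^d$.
\end{lemma}

\begin{proof}
\emph{Step 1: a potential with mass near $\R^d$.} Let $g$ be the mixture obtained from $f$ by multiplying each covariance $V_\theta$ by $1+b$, where $b>0$. The inequality $|u+w|^2/(1+b)\leq|u|^2+|w|^2/b$ shows that, for $|x-x'|\leq\eta$,
\begin{equation}
\label{eq:majorant}
g(x')\geq(1+b)^{-d/2}\exp\left(-\frac{\eta^2\max_\theta\|V_\theta^{-1}\|_2}{2b}\right)f(x)\geq\tfrac34f(x),
\end{equation}
once $b$ and then $\eta$ are small enough. Fix such values. Let $\chi$ be a smooth probability density supported in the unit ball of $\R^d$, and put $\chi_\epsilon(v)=\epsilon^{-d}\chi(v/\epsilon)$ for $\epsilon>0$.

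The product $g(x)\chi_\epsilon(v)$ is a Schwartz function on $\mathbb C^d$. So is its ratio to $\det H\phi_0$, which therefore extends smoothly by zero to $\mathbb{CP}^d$. For each $\epsilon\in(0,1/4)$, Yau's theorem gives $\phi_\epsilon$ with $\phi_\epsilon-\phi_0$ bounded, $H\phi_\epsilon\succ0$, and
\begin{equation}
\label{eq:ma}
\det H\phi_\epsilon=\tfrac23a_d\,g(x)\chi_\epsilon(v)+\tfrac13\det H\phi_0.
\end{equation}

\emph{Step 2: bounds uniform in $\epsilon$.} Let $z_0=(3\im,\dots,3\im)$. Add a constant to $\phi_\epsilon$ so that its maximum over $|z-z_0|\leq1$ is zero, attained at $z^*$. On each complex line through $z_0$, the function $\phi_\epsilon-\log|z-z_0|$ is subharmonic and bounded above outside the unit disc, and it is nonpositive on the boundary circle. The maximum principle gives
\begin{equation}
\label{eq:growth}
\phi_\epsilon(z)\leq\max(0,\log|z-z_0|).
\end{equation}
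In a half-plane, a smooth subharmonic function of at most logarithmic growth in absolute value is bounded above by the Poisson integral of its boundary values. Applying this fact one coordinate at a time, for $|v|\leq1$ we get
\begin{equation*}
0=\phi_\epsilon(z^*)\leq\int_{\R^d}\phi_\epsilon(x+\im v)k(x)\,dx.
\end{equation*}
Here $k$ is a product of Cauchy densities with centers $\operatorname{Re}z_j^*\in[-1,1]$ and scales $\operatorname{Im}z_j^*-v_j\in[1,5]$. By \eqref{eq:growth}, the positive part of the integrand has integral bounded in terms of $d$ alone. The same bound then holds for the negative part. Since $k$ is uniformly bounded below on compact sets, the functions $x\mapsto\phi_\epsilon(x+\im v)$ are bounded in $L^1$ on each compact set, uniformly in $\epsilon$ and $|v|\leq1$.

\emph{Step 3: smoothing in the real directions.} Define
\begin{equation*}
\Phi_\epsilon(z)=\int_{\R^d}\phi_\epsilon(z-u)\chi_\eta(u)\,du.
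\end{equation*}
Then $H\Phi_\epsilon\succ0$. The map $H\mapsto(\det H)^{1/d}$ is concave on positive definite Hermitian matrices. Apply this to $\operatorname{Re}H=(H+\bar H)/2$ and to the convolution. With \eqref{eq:majorant} and \eqref{eq:ma}, it gives
\begin{equation}
\label{eq:det}
\det\operatorname{Re}H\Phi_\epsilon\geq\det H\Phi_\epsilon\geq\tfrac12a_df(x)\chi_\epsilon(v).
\end{equation}
Fix $T>0$. By Step~2, the function $\Phi_\epsilon$ and its first two derivatives in $x$ are bounded in norm on $\{|x|\leq T,|v|\leq1\}$ by a constant $C_T$ that does not depend on $\epsilon$. For fixed $|x|\leq T$, put
\begin{equation*}
F_\epsilon(v)=\Phi_\epsilon(x+\im v)+C_T|v|^2/2,\qquad|v|\leq1.
\end{equation*}
Then $\nabla^2F_\epsilon\succeq\operatorname{Re}H\Phi_\epsilon\succ0$. Thus $F_\epsilon$ is strictly convex and its gradient is injective. A change of variables and \eqref{eq:det} yield
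\begin{equation}
\label{eq:image}
\vol\{\nabla F_\epsilon(v):|v|\leq\epsilon\}\geq\tfrac12a_df(x).
\end{equation}

\emph{Step 4: the limit.} Uniformly bounded convex functions on a ball are uniformly Lipschitz on a smaller ball. The $\Phi_\epsilon$ are therefore uniformly bounded and uniformly Lipschitz on each set $\{|x|\leq T,|v|\leq1/2\}$. Along some sequence $\epsilon\to0$, they converge locally uniformly on the strip $\{|v|\leq1/2\}$ to a locally Lipschitz function $\Phi$.

For fixed $x$, let $F$ be the limit of the $F_\epsilon$, and let $K_x^0$ be the subdifferential of this convex function at zero. Its support function is
\begin{equation*}
h_{K_x^0}(w)=\lim_{\tau\downarrow0}\frac{\Phi(x+\im\tau w)-\Phi(x)}{\tau},
\end{equation*}
which is jointly Borel and does not depend on $T$. The gradients in \eqref{eq:image} are uniformly bounded. Passing to the limit in the subgradient inequality shows that all their limit points lie in $K_x^0$. Every neighborhood of $K_x^0$ therefore contains the set in \eqref{eq:image} far enough along the sequence. Shrinking the neighborhood shows that $K_x^0$ satisfies \eqref{eq:volume}.

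\emph{Step 5: lengths of ellipses.} The curve $c$ extends to an entire map, with
\begin{equation*}
c(t+\im\tau)=\mu+\{c(t)-\mu\}\cosh\tau+\im c'(t)\sinh\tau.
\end{equation*}
The function $\Phi_\epsilon\circ c$ is subharmonic and $2\pi$-periodic in $t$. Its average $A(\tau)$ over a period is therefore convex in $\tau$. By \eqref{eq:growth}, $A(\tau)\leq\tau+O(1)$ as $\tau\to\infty$. Convexity then forces $A(\tau)-A(0)\leq\tau$ for all $\tau>0$.

For small $\tau$, the curve $t\mapsto c(t+\im\tau)$ stays in the strip, so this inequality passes to $\Phi$. Moreover, $c(t+\im\tau)=c(t)+\im\tau c'(t)+O(\tau^2)$ and $\Phi$ is locally Lipschitz. Dividing by $\tau$ and using dominated convergence proves \eqref{eq:length} for $K_x^0$. The reversed curve $t\mapsto c(-t)$ proves it for $-K_x^0$. Hence $K_x=(K_x^0-K_x^0)/2$ satisfies \eqref{eq:length}. It satisfies \eqref{eq:volume} by the Brunn--Minkowski inequality.
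\end{proof}

Let $\xi\sim\N(0,I_d)$, let $b_d=\E|\xi|$, and let $v_d$ be the volume of the Euclidean unit ball. Urysohn's inequality \citep[see][]{Pisier1989} states that $\E h_K(\xi)\geq b_d\{\vol(K)/v_d\}^{1/d}$ for every convex body $K$. The next lemma combines it with the maximal determinant argument of \citet{Lewis1979}.

\begin{lemma}
\label{lem:lewis}
Let $K$ be an origin-symmetric convex body in $\R^d$, and put $\ell(A)=\E h_K(A\xi)$. There is a matrix $C$ such that $|\det C|\geq b_d^d\vol(K)/v_d$ and $\|CA\|_*\leq d\,\ell(A)$ for all $d\times d$ matrices $A$.
\end{lemma}

\begin{proof}
The function $\ell$ is a norm on matrices. Let $T$ maximize $|\det T|$ over its unit ball, and put $C=T^{-1}$. For $t>0$, maximality and the triangle inequality give
\begin{equation*}
|\det(I+tCA)|\leq\ell(T+tA)^d\leq\{1+t\ell(A)\}^d.
\end{equation*}
Differentiating at zero gives $\tr(CA)\leq d\,\ell(A)$. Since $\ell(AO)=\ell(A)$ for orthogonal $O$, maximizing $\tr(CAO)$ over $O$ proves the bound on $\|CA\|_*$. The determinant bound is Urysohn's inequality for $T^\top K$, because $\E h_{T^\top K}(\xi)=\ell(T)=1$.
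\end{proof}

\subsection{Proof of Main Result}

\paragraph{Inequality with a Remainder}

Write $R(y)=\inf_W\E\{\Delta(V_\theta,W)\mid y\}$. This function is measurable because the infimum may be taken over a countable dense set. Apply Lemma~\ref{lem:field} to the marginal density $f$ of $y$. Let $\ell_x$ be the norm that Lemma~\ref{lem:lewis} associates with $K_x$, and let $A_\theta=V_\theta^{1/2}$. Using the matrix $C$ for $K_y$ in \eqref{eq:delta} gives, at every $y$,
\begin{equation}
\label{eq:pointwise}
R(y)\leq d\E\{\ell_y(A_\theta)\mid y\}-d-\E(\log\det A_\theta\mid y)-\log\frac{a_db_d^df(y)}{2v_d}.
\end{equation}
We bound the first term by the Gaussian rotation argument of Maurey and Pisier \citep[see][]{Pisier1989}. Let $\xi$ and $\xi'$ be independent standard Gaussian vectors, independent of $\theta$, and put $c(t)=\mu_\theta+A_\theta(\xi\cos t+\xi'\sin t)$. The law of $(c(t),c'(t))$ does not depend on $t$. By Tonelli's theorem and \eqref{eq:length},
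\begin{equation*}
\E\ell_y(A_\theta)=\E h_{K_{c(0)}}(c'(0))=\E\left[\frac1{2\pi}\int_0^{2\pi}h_{K_{c(t)}}(c'(t))\,dt\right]\leq1.
\end{equation*}
The differential entropy of $y$ is
\begin{equation*}
-\E\log f(y)=I(\theta;y)+\E\log\det A_\theta+\frac d2\log(2\pi e).
\end{equation*}
Taking expectations in \eqref{eq:pointwise}, we obtain
\begin{equation}
\label{eq:remainder}
\E R(y)\leq I(\theta;y)+r_d,\qquad r_d=\log\frac{2v_d(2\pi e)^{d/2}}{a_db_d^d}.
\end{equation}
Stirling's formula gives $v_d^{1/d}\sim\sqrt{2\pi e/d}$, $a_d^{1/d}\sim2\pi e/d$, and $b_d\sim\sqrt d$. Hence $r_d/d\to0$.

\paragraph{Removing the Remainder}

Take $k$ independent copies $(\theta_j,y_j)$ and stack them into one mixture on $\R^{kd}$. Its covariance has the block diagonal square root $A$ with blocks $A_{\theta_j}$. Any $W\succ0$ can be written as $W^{-1}=C^\top C$ with $C$ triangular. The matrix $CA$ is then block triangular with diagonal blocks $C_{jj}A_{\theta_j}$. Its determinant is the product of their determinants. Also $\|CA\|_*\geq\sum_j\|C_{jj}A_{\theta_j}\|_*$, as is seen by maximizing $\tr(CAO)$ over block diagonal orthogonal $O$. Therefore
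\begin{equation*}
\Delta(AA^\top,W)\geq\sum_{j=1}^k\Delta\left(V_{\theta_j},(C_{jj}^\top C_{jj})^{-1}\right).
\end{equation*}
The posterior of $\theta_j$ depends only on $y_j$, so the minimal posterior risk of the stacked problem is at least $\sum_jR(y_j)$. Applying \eqref{eq:remainder} to that problem gives $k\E R(y)\leq kI(\theta;y)+r_{kd}$. Divide by $k$ and let $k\to\infty$.

\section{Proof of Theorem~\ref{thm:upper}}
\label{app:upper}

\subsection{Preliminary Lemmas}

Round each coordinate of each $(\beta,\gamma)\in\mathcal C(s,\kappa)$ toward zero to a multiple of $1/(sB)$. Let $\Theta$ be the resulting finite set. Each coordinate takes at most $2B^2+1\leq B^3$ values, so $\log|\Theta|\leq\log(p^sB^{6s})\leq6\Lambda$. Every point of $\Theta$ satisfies $I\preceq V(\gamma)\preceq\kappa I$. Note also that $\Lambda\geq1$ and $\rho\geq1$.

In both lemmas, $\theta=(\beta,\gamma)$ has an arbitrary prior on $\Theta$, expectations include this prior, and $V=V(\gamma)$. The first lemma controls the covariance and the second controls the mean.

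\begin{lemma}
\label{lem:cov}
There is an estimator $\hat\gamma(y)$, taking values in the convex hull of the variance vectors in $\Theta$, such that $\hat V=V(\hat\gamma)$ satisfies $(\E\sqrt{\Dc})^2\lesssim\Lambda\min(\sqrt\kappa,\Lambda)$.
\end{lemma}

\begin{proof}
We first check that the infimum in Theorem~\ref{thm:entropy} may be restricted to $W\succeq I$. Work in an eigenbasis of $W$, and put $C=W^{-1/2}=\diag(c_j)$. Since $V\succeq I$, operator monotonicity of the square root gives $(CVC)^{1/2}\succeq C$. As $\|CV^{1/2}\|_*=\tr\{(CVC)^{1/2}\}$, it follows that
\begin{equation*}
\frac{\partial\Delta(V,W)}{\partial c_j}=\frac{\{(CVC)^{1/2}\}_{jj}-1}{c_j}\geq1-\frac1{c_j}.
\end{equation*}
Replacing each $c_j$ by $\min(c_j,1)$ therefore does not increase the loss for any $\theta\in\Theta$.

From a countable dense subset of $\{W\succeq I\}$, let $W(y)$ be the first element whose posterior risk is within one of the infimum. Write $\Delta=\Delta(V,W(y))$. Theorem~\ref{thm:entropy} gives $\E\Delta\leq\log|\Theta|+1\leq7\Lambda$.

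For $r>0$, we have $r\leq2+2\psi(r)$ and
\begin{equation*}
\tfrac12\psi(r^2)=\psi(r)+\tfrac12(r-1)^2\leq\{1+\max(1,r)\}\psi(r),
\end{equation*}
where the inequality follows from $\psi(r)=\int_1^r(u-1)u^{-1}\,du$. Apply these bounds to the square roots of the eigenvalues of $W(y)^{-1}V$, which are at most $\sqrt\kappa$. They give
\begin{equation*}
wD(V,W(y))\leq\Delta,\qquad\text{where }w=\frac1{\min(3+2\Delta,\,2\sqrt\kappa)}.
\end{equation*}
Define $\hat\gamma=\E(w\gamma\mid y)/\E(w\mid y)$. Since $V(\cdot)$ is affine, $\hat V=\E(wV\mid y)/\E(w\mid y)$. For every $U\succ0$,
\begin{equation*}
\E\{wD(V,U)\mid y\}=\E\{wD(V,\hat V)\mid y\}+\E(w\mid y)D(\hat V,U).
\end{equation*}
Taking $U=W(y)$ shows that $\E(w\Dc)\leq7\Lambda$. By the Cauchy--Schwarz inequality,
\begin{equation*}
\left(\E\sqrt{\Dc}\right)^2\leq\E(w\Dc)\E(1/w)\leq7\Lambda\min(17\Lambda,2\sqrt\kappa).\qedhere
\end{equation*}
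\end{proof}

\begin{lemma}
\label{lem:mean}
Let $\theta'=(\beta',\gamma')$ be drawn from the posterior, independently of $\theta$ given $y$. The fit with $\hat\beta=\beta'$ and with $\hat\gamma$ from Lemma~\ref{lem:cov} satisfies
\begin{equation*}
\E\sqrt{\Dm}\lesssim\sqrt\Lambda+\sqrt\rho\,\E\sqrt{\Dc}.
\end{equation*}
\end{lemma}

\begin{proof}
Put $V'=V(\gamma')$ and $\Dc'=D(V',\hat V)$. The pairs $(\theta,y)$ and $(\theta',y)$ have the same law, and hence so do $\Dc$ and $\Dc'$. Define
\begin{equation*}
e_i=X_i(\beta-\beta'),\qquad q_i=e_i^\top(V_i+V_i')^{-1}e_i,\qquad Q=\sum_{i=1}^mq_i.
\end{equation*}
Let $\pi_a$ and $f_a$ be the prior mass and the density at $a\in\Theta$, and let $f=\sum_a\pi_af_a$. Since $f\geq\sqrt{\pi_af_a\pi_bf_b}$, the formula for the Hellinger affinity of two Gaussians gives
\begin{equation*}
\Pr[\theta=a,\theta'=b]=\int\frac{\pi_af_a\pi_bf_b}{f}\leq\sqrt{\pi_a\pi_b}\int\sqrt{f_af_b}\leq\sqrt{\pi_a\pi_b}\exp\{-Q(a,b)/4\}.
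\end{equation*}
Thus $\E\exp(Q/4)\leq|\Theta|$, and $\Pr[Q>28\Lambda]\leq\exp(-\Lambda)\leq1/B$.

Let $z_i=V_i^{-1/2}(y_i-X_i\beta)$, and define $z_i'$ in the same way from $\theta'$. Each is standard Gaussian, so $\E\exp(|z_i|^2/4)=2^{n_i/2}$. Outside an event of probability at most $3/B$, we therefore have
\begin{equation}
\label{eq:good}
Q\leq28\Lambda,\qquad\max_i\max(|z_i|^2,|z_i'|^2)\leq4\left\{\max_in_i+\log(mB)\right\}.
\end{equation}
Because $\sqrt{\Dm}\leq|X(\beta-\beta')|\leq2B$, the exceptional event contributes at most six to $\E\sqrt{\Dm}$.

Let $t_i$ be the largest eigenvalue among those of $\hat V_i^{-1}V_i$ and $\hat V_i^{-1}V_i'$. We have $V_i+V_i'\preceq2t_i\hat V_i$ and $e_i=(V_i')^{1/2}z_i'-V_i^{1/2}z_i$. These two facts give
\begin{equation*}
e_i^\top\hat V_i^{-1}e_i\leq2t_i\min\left(q_i,\ |z_i|^2+|z_i'|^2\right).
\end{equation*}
On \eqref{eq:good}, the minimum is $O(\rho)$ for every $i$. The terms with $t_i\leq2$ sum to at most $4Q$. For the others, $\psi(t)\geq t/7$ on $[2,\infty)$ implies $\sum_{i:t_i>2}t_i\leq14(\Dc+\Dc')$. Hence, on \eqref{eq:good},
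\begin{equation*}
\Dm\lesssim\Lambda+\rho(\Dc+\Dc').
\end{equation*}
Taking square roots and expectations proves the lemma.
\end{proof}

\subsection{Proof of Main Result}

\paragraph{From Priors to a Single Fit}

Consider randomized estimators that obey the box constraints together with $\|\hat\beta\|_1\leq s\bar\beta$ and $\|\hat\gamma\|_1\leq s\bar\gamma$. Use the loss $\sqrt{\Dc}+\sqrt{\Dm/\rho}$. The risk vectors of these estimators form a convex subset of $\R^\Theta$. By Lemmas~\ref{lem:cov} and \ref{lem:mean}, every prior has Bayes risk at most a universal multiple of $\{\Lambda\min(\sqrt\kappa,\Lambda)\}^{1/2}$. The minimax theorem for a finite parameter set then gives one estimator whose risk is at most twice this bound at every point of $\Theta$.

\paragraph{Removing the Rounding}

Let $(\beta_*,\gamma_*)$ be the rounding of $(\beta,\gamma)\in\mathcal C(s,\kappa)$, and let $P_*$ and $P$ be the corresponding laws of $y$. Then $|X(\beta-\beta_*)|\leq1/B$, and $V(\gamma)-V(\gamma_*)$ is positive semidefinite with trace at most $1/B$. Using $V(\gamma_*)\succeq I$ and $\psi(r)\leq(r-1)^2/2$ for $r\geq1$, we get $\KL[P\parallel P_*]\leq B^{-2}$. By Pinsker's inequality, the total variation distance is at most $1/B$.

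Let $x_{ik}$ be column $k$ of $X_i$. For any $\hat V=V(\hat\gamma)$,
\begin{equation*}
\frac{\partial D(V(\gamma),\hat V)}{\partial\gamma_k}=\frac12\sum_{i=1}^mx_{ik}^\top\{\hat V_i^{-1}-V_i^{-1}(\gamma)\}x_{ik}\in\left[-\tfrac12,\tfrac12\right].
\end{equation*}
It follows that $\Dc\leq\|\gamma-\hat\gamma\|_1/2\leq B$, and that rounding changes $\sqrt{\Dc}$ by at most one. Similarly, $\sqrt{\Dm}\leq2B$, and rounding changes it by at most one. The expectation of either square root at $(\beta,\gamma)$ is therefore within three of its value at $(\beta_*,\gamma_*)$.

Finally, replace each zero coordinate of $\hat\beta$ by $\min(\bar\beta,1/p)$. This enforces the hierarchy, leaves $\Dc$ unchanged, and changes $\sqrt{\Dm}$ by at most one. Since $\sqrt{\KL}\leq\sqrt{\Dc}+\sqrt{\Dm}$, both bounds of the theorem follow.

\paragraph{Comparison with Mixtures}

The claim about mixtures in Section~\ref{sec:upper} follows from the argument of \citet{Yang1999}. Let $\hat P$ be the posterior predictive distribution under the uniform prior on $\Theta$, and let $P_a$ be the law of $y$ at $a\in\Theta$. The chain rule for two independent copies of $y$ gives
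\begin{equation*}
\E\KL[P\parallel\hat P]\leq\KL\Big[P^{\otimes2}\,\Big\|\,|\Theta|^{-1}\sum_{a\in\Theta}P_a^{\otimes2}\Big]\leq\log|\Theta|+2\KL[P\parallel P_*]\leq7\Lambda.
\end{equation*}

\end{document}
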